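# A Short Convergence Proof for a Fourth-Order Family of Schröder-Type Methods for Multiple Zeros

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof, which can be checked by hand, that the two-parameter family of Behl et al. converges locally with order at least four to a zero of known multiplicity of a holomorphic function. The proof rests on one divided-difference identity. It shows that, up to third-order terms, the derivative ratio used by the scheme is an explicit polynomial in a single quantity. The parameters must satisfy two non-vanishing conditions. One of them is absent from the original statement, although it is implicit in the original error equation, and we show that it cannot be dropped. The same argument yields the asymptotic error constant.

**Keywords:** multiple zeros; Schröder's method; order of convergence; divided differences

## 1. Introduction

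Many computations in science and engineering end with a scalar equation

$$\Theta(x)=0. \tag{1}$$

At a zero $r_m$ of multiplicity $m>1$, Newton's method converges only linearly. When $m$ is known, order four can be reached with one value of $\Theta$ and two values of $\Theta'$ per step. Such schemes are called optimal, after Kung and Traub [2]. Examples were given by Li et al. [3,4] and by Sharma and Sharma [5], extending Jarratt's method [6] for simple zeros.

Zhou et al. [7] considered the general scheme

$$y_l=x_l-\frac{2m}{m+2}\frac{\Theta(x_l)}{\Theta'(x_l)},\qquad x_{l+1}=x_l-Q\!\left(\frac{\Theta'(y_l)}{\Theta'(x_l)}\right)\frac{\Theta(x_l)}{\Theta'(x_l)}, \tag{2}$$

and found three conditions on the weight $Q$ that give order four. Behl et al. [1], combining Schröder's method with an idea of Khattri and Abbasbandy [8], constructed an explicit family of type (2) with two free parameters. Their main theorem asserts that it has order four.

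The proof in [1] expands the whole iteration in the Taylor coefficients of $\Theta$ and equates three long coefficients to zero. The shortest alternative known to us is to check the conditions of [7], which is the closest earlier work. That route, however, relies on the expansion behind those conditions, which was carried out in Mathematica.

Our aim is a proof that needs neither expansion. The key is Equation (10) below, which removes the Taylor coefficients of $\Theta$ from the problem at the outset. What remains is to differentiate one polynomial and to simplify one rational function. Factoring out the zero and using divided differences are familiar devices, used for example in [9] for the modified Newton method. We have not found (10), or the reduction it gives, in the literature. No result of the cited papers is used in our proofs.

## 2. The Fourth-Order Family and Its Convergence

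The scheme of [1] takes $y_l$ as in (2) and sets

$$x_{l+1}=x_l-\frac{2m\gamma\,\Theta(x_l)}{(m-2)\beta\,\Theta'(x_l)+(m+2)\Theta'(y_l)}\sum_{j=0}^{2}\alpha_j\left(\frac{\Theta'(y_l)}{\Theta'(x_l)}\right)^{j}. \tag{3}$$

The parameters $\alpha_1,\alpha_2\in\mathbb R$ are free. With the abbreviations

$$u=\Big(\frac m{m+2}\Big)^m,\qquad K=m^4+2m^3+4m^2+8m+16,\qquad L=m^3+3m^2+2m-4,$$

$$a=m^2\alpha_1+2u(m^2+2m+2)\alpha_2,\qquad b=m\alpha_1+2u(m+3)\alpha_2,$$

the other parameters are defined, for $b\ne0$, by

$$\gamma=-\frac{m(m^2-4)}{4b},\qquad \beta=-\frac{u(m+2)(m^3\alpha_1+2uL\alpha_2)}{m^2(m-2)b},\qquad \alpha_0=-\frac{u(m^4\alpha_1+uK\alpha_2)}{m^3(m-2)}. \tag{4}$$

Inserting (4) in (3) gives the scheme (2) with

$$Q(t)=\frac m2\cdot\frac{um^4\alpha_1+u^2K\alpha_2-m^3(m-2)(\alpha_1t+\alpha_2t^2)}{m^2bt-u(m^3\alpha_1+2uL\alpha_2)}. \tag{5}$$

For $m=2$ the expressions in (4) are singular, and the scheme is understood in the cancelled form (5), as in Section 3 of [1].

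We write $e_l=x_l-r_m$ and $c_j=\dfrac{m!\,\Theta^{(m+j)}(r_m)}{(m+j)!\,\Theta^{(m)}(r_m)}$.

**Theorem 1.** *Let $\Theta$ be holomorphic near a zero $r_m$ of multiplicity $m\ge1$, and let $a\neq0$ and $b\ne0$. For every $x_0$ sufficiently close to $r_m$, the scheme (3)–(4) is well defined (it stops if it reaches $r_m$), converges to $r_m$, and satisfies $e_{l+1}=O(e_l^4)$.*

The statement in [1] lists only the condition $b\neq0$, but $a$ is a factor of the denominator of the error equation given there. Theorem 2 shows that the statement is false without the condition $a\ne0$.

**Proof.** The scheme is unaffected by translating the variable or multiplying $\Theta$ by a nonzero constant. We may therefore assume that $r_m=0$ and

$$\Theta(x)=x^mg(x),\qquad g(x)=1+c_1x+c_2x^2+\cdots.$$

Then $\Theta'(x)=x^{m-1}h(x)$, where

$$h(x)=mg(x)+xg'(x)=m+(m+1)c_1x+(m+2)c_2x^2+\cdots.$$

Consider one step $x\mapsto y\mapsto x_+$ from a small $x\ne0$, and put

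$$\delta=-\frac{xg'(x)}{h(x)}=-\frac{c_1}{m}x+O(x^2).$$

Then, exactly,

$$\frac{m\Theta(x)}{\Theta'(x)}=x(1+\delta),\qquad y=x-\frac{2x(1+\delta)}{m+2}=\frac{m}{m+2}\Big(1-\frac{2\delta}{m}\Big)x. \tag{6}$$

We measure the derivative ratio by the variable $w$ defined by

$$t=\frac{\Theta'(y)}{\Theta'(x)}=\Big(\frac m{m+2}\Big)^{m-1}\Big(1+\frac{4w}{m(m+2)}\Big)=\frac{u}{m^2}\big(m(m+2)+4w\big). \tag{7}$$

*Step 1: the derivative ratio.* We claim that

$$w=\delta-\frac{m-2}{m}\,\delta^2+O(x^3). \tag{8}$$

The divided difference $h[x,y]=(h(y)-h(x))/(y-x)$ has the expansion

$$h[x,y]=(m+1)c_1+(m+2)c_2(x+y)+(m+3)c_3(x^2+xy+y^2)+O(x^3). \tag{9}$$

By (6), $(m+2)(x+y)=2(m+1-\delta)x$. Hence

$$\boxed{\,h[x,y]=(m+1)(c_1+2c_2x)+O(x^2)=(m+1)\,g'(x)+O(x^2).\,} \tag{10}$$

Multiply this by $(y-x)/h(x)$, using (6) and the definition of $\delta$. With $k=2(m+1)/(m+2)$, we obtain

$$\frac{h(y)}{h(x)}=1+k\delta(1+\delta)+O(x^3).$$

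Since $t=(y/x)^{m-1}h(y)/h(x)$, it follows that

$$1+\frac{4w}{m(m+2)}=P(\delta)+O(x^3),\qquad P(\delta)=\Big(1-\frac{2\delta}m\Big)^{m-1}\big(1+k\delta(1+\delta)\big). \tag{11}$$

Now $P(0)=1$, and the product rule gives

$$\begin{aligned}P'(\delta)&=\Big(1-\frac{2\delta}m\Big)^{m-2}\Big[k(1+2\delta)\Big(1-\frac{2\delta}m\Big)-\frac{2(m-1)}m(1+k\delta+k\delta^2)\Big]\\&=\frac{4}{m(m+2)}\Big(1-\frac{2\delta}m\Big)^{m-2}\big(1-(m+1)^2\delta^2\big).\end{aligned} \tag{12}$$

Thus $\frac{m(m+2)}4P'(\delta)=1-\frac{2(m-2)}m\delta+O(\delta^2)$. Integrating and using (11) proves (8).

*Step 2: the weight.* Substitute (7) in the second fraction of (5). Because

$$m(m+2)(m+3)-L=2(m^2+2m+2),\qquad K-m(m-2)(m+2)^2=8(m^2+2m+2),$$

its denominator becomes $2u(a+2bw)$ and its numerator becomes

$$4u\Big[a-(m-2)\big(m\alpha_1+2u(m+2)\alpha_2\big)w-\frac{4u(m-2)\alpha_2}{m}w^2\Big].$$

The definitions of $a$ and $b$ give $(m-2)(m\alpha_1+2u(m+2)\alpha_2)=a-2b$ and $2u(m-2)\alpha_2=mb-a$. So the bracket equals $(1-w)(a+2bw)+2aw^2/m$, and

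$$\frac{Q(t)}m=1-w+\frac{2}{m}\cdot\frac{a\,w^2}{a+2bw}. \tag{13}$$

*Step 3: the error.* Since $a\ne0$ and $w=O(x)$, the denominator in (13) is nonzero for small $x$. By (8) and (13),

$$\frac{Q(t)}m=1-w+\frac2mw^2+O(x^3)=1-\delta+\delta^2+O(x^3).$$

Therefore, by (6),

$$x_+=x\Big[1-(1+\delta)\frac{Q(t)}m\Big]=x\big[-\delta^3+O(x^3)\big]=O(x^4). \tag{14}$$

In particular, on a sufficiently small punctured disc about $0$ the step is defined and $|x_+|\le|x|/2$. The iterates stay in the disc and converge to $0$. ∎

Keeping one more term gives the error equation, and also settles the case $a=0$.

**Theorem 2.** *Let $\Theta$ be as in Theorem 1, and let $b\neq0$.*

*(i) If $a\ne0$ and $\lambda=2b/a$, then $e_{l+1}=Ce_l^4+O(e_l^5)$, where*

$$C=\frac{m^4+2m^3+2m^2-2m+12-6m\lambda}{3m^5}\,c_1^3+E,\qquad E=\frac{m\,c_3}{(m+2)^2}-\frac{c_1c_2}{m}. \tag{15}$$

*The order is thus exactly four except when $C=0$, which happens for one value of $c_3$ once the other quantities are fixed.*

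*(ii) If $a=0$ and $c_1\ne0$, then $e_{l+1}=\dfrac{2c_1^2}{m^3}e_l^3+O(e_l^4)$, so the order is exactly three.*

**Proof.** (i) By (6) and (9), the remainder in (10) is

$$-2c_2\delta x+\Big[\frac{(m+3)(3m^2+6m+4)}{(m+2)^2}-3(m+1)\Big]c_3x^2+O(x^3)=-2Ex^2+O(x^3).$$

It is multiplied by $(y-x)/h(x)=-2x/(m(m+2))+O(x^2)$. So the remainder in (11) is $4Ex^3/(m(m+2))+O(x^4)$. Integrating (12) one term further, we get

$$w=\delta-\frac{m-2}m\delta^2+\omega\delta^3+Ex^3+O(x^4),\qquad \omega=\frac{2(m-2)(m-3)-m^2(m+1)^2}{3m^2}.$$

By (13), $Q(t)/m=1-w+\frac2mw^2-\frac{2\lambda}mw^3+O(x^4)$. The first equality in (14) now gives

$$\frac{x_+}{x}=\Big(\omega+\frac{4(m-2)}{m^2}+\frac{2\lambda}m-1\Big)\delta^3+Ex^3+O(x^4).$$

Substituting $\delta^3=-c_1^3x^3/m^3+O(x^4)$ yields (15).

(ii) Since $c_1\ne0$, Equation (8) shows that $w\ne0$ for small $x\neq0$. The step is therefore defined, and (13) reads $Q(t)/m=1-w$. By (6) and (8),

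$$x_+=x\big[1-(1+\delta)(1-w)\big]=\frac2m\,x\delta^2+O(x^4)=\frac{2c_1^2}{m^3}x^3+O(x^4).\qquad∎$$

Equation (15) agrees with the error equation of [1]. The constant $\kappa$ used there equals $a(m^4+2m^3+2m^2-2m+12)-12mb$.

## 3. Particular Forms

By (13), the admissible parameters enter the iteration only through $\lambda=2b/a$:

$$x_{l+1}=x_l-m\Big(1-w_l+\frac{2w_l^2}{m(1+\lambda w_l)}\Big)\frac{\Theta(x_l)}{\Theta'(x_l)},\qquad w_l=\frac{m^2}{4u}\frac{\Theta'(y_l)}{\Theta'(x_l)}-\frac{m(m+2)}4. \tag{16}$$

For $m=2$ we have $a=2b$. The condition $a\ne0$ is then automatic, and all members of the family coincide. For $m\geq3$, the four methods singled out in [1] are as follows.

**Case 1.** The choice $\alpha_2=0$ gives $\lambda=2/m$. This is the method of Li et al. [3], and the coefficient of $c_1^3$ in (15) reduces to $(m^3+2m^2+2m-2)/(3m^4)$.

**Case 2.** The choice $\alpha_1=0$ gives $\lambda=2(m+3)/(m^2+2m+2)$. This is method (19) of [1].

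**Case 3.** The choice $\alpha_0=0$ gives
$$\lambda=\frac{2(m^4+4m^3-4m^2-8m-16)}{m(m+2)(m^3-8)}.$$
This is method (20) of [1].

**Case 4.** The choice $\beta=0$ gives $\lambda=4/(m(m+2))$. This is a method of Zhou et al. [7].

## 4. Numerical Illustrations

The following examples play no part in the proofs. The first two use iterates published in [1].

**Example 1.** Let $\Theta(x)=e^x-\sum_{j=0}^{19}x^j/j!$. Then $r_m=0$, $m=20$, $c_1=1/21$, $c_2=c_1/22$ and $c_3=c_2/23$. Table 1 compares (15) with the iterates in Table 5 of [1].

**Table 1.** Predicted and observed error constants.

| Method | $C$ from (15) | $x_2/x_1^4$ from [1] |
|---|---|---|
| Case 2 | $7.23387\times10^{-7}$ | $7.23387\times10^{-7}$ |
| Case 3 | $7.23382\times10^{-7}$ | $7.23382\times10^{-7}$ |

**Example 2.** For $\Theta(x)=x+\cos x-\pi/2$ at its triple zero $\pi/2$, we have $c_1=c_3=0$ and hence $C=0$. This accounts for the computational order five reported for Cases 2 and 3 in Table 1 of [1].

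**Example 3.** Let $\Theta(x)=x^3(1+x)$, $\alpha_1=-102/125$ and $\alpha_2=1$. Then $b=18/125$, so all the parameters in (4) are defined, but $a=0$. By Theorem 2(ii), $e_{l+1}=\frac2{27}e_l^3+O(e_l^4)$.

**Remark 1.** Step 1 does not involve $Q$, and Step 3 uses only $Q/m=1-w+2w^2/m+O(w^3)$. For a weight holomorphic near $t_0=(m/(m+2))^{m-1}$, this expansion is equivalent to

$$Q(t_0)=m,\qquad Q'(t_0)=-\frac{m^3}{4u},\qquad Q''(t_0)=\frac{m^4}{4u^2}.$$

These are the conditions of Zhou et al. [7]. Steps 1 and 3 therefore also prove their sufficiency for holomorphic $\Theta$ and $Q$.

**Remark 2.** The cancellation in (10) has an interpretation by quadrature. We have $\Theta(x)=x^m\int_0^1\tau^{m-1}h(\tau x)\,d\tau$, and the two-point Radau rule for the weight $\tau^{m-1}$ has nodes $1$ and $m/(m+2)$. By (6), the latter is the limit of $y/x$. For simple zeros, a link between Jarratt-type methods and zeros of orthogonal polynomials appears in the work of Brent [10].

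## 5. Concluding Remarks

For a holomorphic function and parameters with $ab\ne0$, the fourth-order convergence of the family of [1] follows from the identity (10), the derivative (12) and the normal form (13). One further term of the same formulas gives the error constant. The condition $a\ne0$ is necessary in general: when $a=0$, $b\neq0$ and $c_1\ne0$, the order is three.
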